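\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\Ck}{\mathcal C^k}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Fast Marching for Eikonal Equations with Vanishing Lagrangians:
The Smoothness Threshold, Sharp Convergence Exponents, and
Shape-From-Shading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exit time problem with Hamilton-Jacobi equation
$\|Dv\|=\ell$, for any nonempty closed target in $\R^N$, $N\ge2$.
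Unbounded trajectories are assumed to have infinite cost, but the
Lagrangian $\ell\ge0$ may vanish on an arbitrary closed set, so viscosity
solutions need not be unique. We prove that the largest solution of the
standard upwind (fast marching) scheme, with no regularization and no data
on the zero set, converges locally uniformly to the value function whenever
$\ell^2$ has H\"older smoothness $k\ge2N-2$. Convergence can fail for every
$k<2N-2$. For $k>2N-2$ the error is $O(h^\gamma)$, where
$\gamma=\min\{k/2-N+1,\ 1-(2N-4)/k\}$, with an extra factor $\log^2(1/h)$
if $\gamma=1$. In the same range, the value function depends H\"older
continuously on $\ell$, with exponent $1-(2N-2)/k$. Neither exponent can be
raised. For shape-from-shading under vertical light, with positive images
of smoothness $2<k\le4$, no algorithm using the pixel values has a better
worst-case exponent than fast marching.

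\medbreak\noindent{\bf Key Words and Phrases:} exit time problems,
viscosity solutions, degenerate eikonal equations, fast marching,
quantitative Sard theorem

\medbreak\noindent{\bf AMS Subject Classification:} 35F21, 49L25, 65N15
\end{abstract}

\section{Introduction}

Uniqueness theorems for Hamilton-Jacobi-Bellman equations (HJBE's) are the
usual basis for proving that a numerical scheme computes the value function
(cf.\ \cite{BCD,BS}). For exit time problems with nonnegative Lagrangians,
Malisoff \cite{M} proved uniqueness among continuous bounded-from-below
solutions under two conditions on trajectories. His positivity condition
$(H_5)$ says that time spent off the target always has a cost, and his
affordability condition $(H_6)$ says that unbounded trajectories have
infinite cost. He names convergence and error estimates for numerical
schemes among the purposes of such results, and two of his three
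applications concern the eikonal equation
\begin{equation}\label{hjb}
\|Dv(x)\|=\ell(x)\quad\text{on }\R^N\setminus\T,\qquad
v=0\quad\text{on }\T .
\end{equation}
For this equation, $(H_5)$ means that $\ell>0$ off the target $\T$. This is
a serious restriction in shape-from-shading, where $\ell$ is the slope of
the observed surface. A smooth surface that vanishes on the boundary of a
bounded region has a critical point, and $(H_5)$ fails there.

In this paper we keep $(H_6)$, drop $(H_5)$, and assume nothing about the
zero set of $\ell$. We ask whether the value function is still stable, and
whether the standard scheme still computes it. The answer is governed by
the smoothness of $\ell^2$. We find the exact threshold for convergence
and, above the threshold, the exact exponents of convergence and stability,
in every dimension $N\ge2$.

The scheme is that of Rouy and Tourin \cite{RT}, which is solved in one
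pass by the fast marching method \cite{Se,Ts}. For positive $\ell$, error
bounds of order $h^{1/2}$ follow from the method of \cite{CL} (cf.\
\cite{Mi}), and first order bounds under further regularity assumptions
are given in \cite{AL}. Zeros of $\ell$ have been handled in three ways.
One can prescribe the solution on the zero set \cite{LRT,RT}. One can
restrict the zero set, as Dupuis and Oliensis \cite{DO} do by assuming that
it has finitely many smoothly connected pieces. Or one can aim at the
maximal solution characterized in \cite{CS} (see also \cite{PCF}) and first
replace $\ell$ by a positive function. This is the approach of Camilli and
Gr\"une \cite{CG}, who obtain convergence and an error estimate when the
mesh is suitably coupled to the regularization. Our results need none of
these devices. The following variant of an example in \cite{M} shows the
difficulty.

\begin{example}\label{ex}
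Take $\ell(x)=\|x\|$ and $\T=\{\|x\|\ge1\}$. For each $c\in[-1,1]$,
\[
w_c(x)=\tfrac12\min\{1-\|x\|^2,\ \|x\|^2+c\},\qquad \|x\|\le1,
\]
extended by zero, is a bounded viscosity solution of (\ref{hjb}). The value
function is $w_1$. The argument of \cite{BS} shows that limits of the
scheme are viscosity solutions, but it cannot tell these solutions apart.
\end{example}

\begin{remark}
For complicated zero sets, the scheme can really select the wrong value. An
arc of zeros may be free to follow on every dyadic grid although every
rectifiable path between its endpoints has cost at least $c>0$. This is
related to Whitney's function that is nonconstant on a connected set of
critical points \cite{W}. The link between Sard's theorem and degenerate
Hamilton-Jacobi equations is known from weak KAM theory
\cite{FFR,Ma,So}. In particular, Fathi, Figalli and Rifford
\cite[Theorem 1.2]{FFR} show that the Mather quotient of a mechanical
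Lagrangian has zero one-dimensional measure if the potential is
$C^{2N-3,1}$. This is also our threshold for convergence.
\end{remark}

We proceed as follows. The hypotheses and the scheme are given in
\S\ref{defs}, and the results are stated in \S\ref{main}. The lemmas are
proved in \S\ref{lemmas} and the theorems in \S\ref{proofs}. We specialize
to optics and shape-from-shading in \S\ref{apps}, and \S\ref{visc} gives a
variant for vanishing viscosity.

\section{Definitions and Hypotheses}\label{defs}

We write $B_a(x)$ for the open ball of radius $a$ about $x$,
$B_a=B_a(0)$, and $|A|$ for the outer Lebesgue measure of $A\subset\R$.
Given a real $k>0$, write $k=m+\alpha$ with $m$ an integer and
$0<\alpha\le1$. We let $\Ck$ denote $C^{m,\alpha}_{\rm loc}(\R^N)$. Thus
$\mathcal C^2=C^{1,1}_{\rm loc}$. Throughout,
\[
V:=\ell^2,\qquad s:=k/2 .
\]
Our hypotheses are as follows.
\begin{itemize}
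\item[$(A_1)$] $N\ge2$, $\T\subset\R^N$ is closed and nonempty, and
$\ell:\R^N\to[0,\infty)$ is continuous.
\item[$(A_2)$] If $y:[0,\infty)\to\R^N$ is $1$-Lipschitz and unbounded,
then $\int_0^\infty\ell(y(t))\,dt=\infty$.
\item[$(S_k)$] $V\in\Ck$.
\end{itemize}
Condition $(A_2)$ is $(H_6)$ of \cite{M} for the dynamics
$\dot y\in\overline B_1$. If $\R^N\setminus\T$ is bounded, it can be
arranged by changing $\ell$ far inside $\T$, which affects neither the
value function nor the scheme.

A {\bf path} is a Lipschitz curve on a compact interval, and
$\int_\sigma g$ denotes integration in arc length along a path $\sigma$.
Let $d(x,y)$ be the infimum of the {\bf cost} $\int_\sigma\ell$ over paths
from $x$ to $y$. The {\bf value function} is
\[
v(x)=\inf\{d(x,z):z\in\T\}.
\]
The functions $v$ and $d(z,\cdot)$ are locally Lipschitz, with gradients of
norm at most $\ell$. They are viscosity solutions of $\|Du\|=\ell$ off $\T$
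and off $\{z\}$, respectively (cf.\ \cite{BCD}). Inequalities for
derivatives of Lipschitz functions are understood almost everywhere. If $g$
is continuous and $\|Du\|\le g$, then mollification shows that $u$ changes
by at most $\int_\sigma g$ along any path $\sigma$.

We use $(A_2)$ through its consequence
\begin{equation}\label{proper}
d(0,x)\to\infty\quad\text{as }\|x\|\to\infty .
\end{equation}
Indeed, suppose that paths of cost at most $b$ join $0$ to arbitrarily
distant points. Along a diagonal subsequence, their first intersections
with the spheres $\partial B_j$ converge to points $z_j$, and
$\sum_jd(z_j,z_{j+1})\le b$. Joining the $z_j$ by nearly optimal paths at
unit speed contradicts $(A_2)$.

For $0<h\le1/2$, let $\G_h=h\Z^N$ and
$\T_h=\{x\in\G_h:\dist(x,\T)\le\sqrt N h\}$. The {\bf neighbors} of
$x\in\G_h$ are the points $x\pm he_i$. For $U:\G_h\to\R$, let
$\nabla U(x)$ be the vector with components
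\[
\nabla_iU(x)=\max\{0,\ U(x)-U(x+he_i),\ U(x)-U(x-he_i)\}.
\]

\begin{definition}
A {\bf discrete subsolution} is a function $U:\G_h\to\R$ with $U=0$ on
$\T_h$ and $\|\nabla U\|\le h\ell$ on $\G_h\setminus\T_h$. We let $v_h$ be
the pointwise supremum of all discrete subsolutions.
\end{definition}

Zero is a discrete subsolution, and every discrete subsolution satisfies
$U(x)\le U(x')+h\ell(x)$ for neighbors $x'$ of $x\notin\T_h$. Hence
$0\le v_h<\infty$. Since $\nabla_iv_h\le\nabla_iU+v_h-U$ for each discrete
subsolution $U$, the function $v_h$ is itself a discrete subsolution. It
solves the upwind scheme
\begin{equation}\label{scheme}
\|\nabla v_h(x)\|^2=h^2V(x),\qquad x\in\G_h\setminus\T_h ,
\end{equation}
because it could be raised at a point of strict inequality. When
$\R^N\setminus\T$ is bounded, $v_h$ is the output of the fast marching
method. That output is a discrete subsolution, and it dominates every other
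one by induction on the order in which nodes are accepted.

For all neighbors $x,x'$ we have
\begin{equation}\label{edge}
|v_h(x)-v_h(x')|\le h\max\{\ell(x),\ell(x')\}.
\end{equation}
We extend $v_h$ to $\R^N$ by multilinear interpolation on the cells of the
grid. Then
\begin{equation}\label{interp}
v_h=0\text{ on }\T,\qquad \|Dv_h\|\le\sqrt N\,\ell_{\sqrt Nh},
\qquad\text{where }\ \ell_t(x):=\max_{\overline B_t(x)}\ell .
\end{equation}
Finally, set $\E_h(K)=\max_K|v_h-v|$ for compact $K\subset\R^N$.

\section{Statement of Main Results and Remarks}\label{main}

For $k>2N-2$, define
\[
\gamma=\min\Big\{\frac k2-N+1,\ 1-\frac{2N-4}{k}\Big\},\qquad
\beta=1-\frac{2N-2}{k}.
\]
Then $0<\beta<\gamma\le1$, and $\gamma=1$ exactly when $N=2$ and $k\ge4$.

\begin{theorem}\label{T1}
Assume $(A_1)$, $(A_2)$ and $(S_k)$ with $k\ge2N-2$, and let $K$ be
compact. Then $\E_h(K)\to0$ as $h\to0$. If $k>2N-2$, there is a constant
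$C$ such that for all $h\in(0,1/2]$,
\[
\E_h(K)\le
\begin{cases}
Ch^\gamma&\text{if }\gamma<1,\\
Ch\log^2(1/h)&\text{if }\gamma=1 .
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{T2}
Assume $(A_1)$, $(A_2)$ and $(S_k)$ with $k>2N-2$, and let $K$ be compact.
There is a constant $C$ with the following property. If
$\tilde\ell:\R^N\to[0,\infty)$ is continuous and
$\sup|\tilde\ell-\ell|\le\lambda\le1$, then the value function $\tilde v$
for $\tilde\ell$ and $\T$ satisfies $\max_K|\tilde v-v|\le C\lambda^\beta$.
\end{theorem}

\begin{theorem}\label{T3}
Let $N\ge2$.
\begin{itemize}
\item[(a)] If $0<k<2N-2$, there are data satisfying $(A_1)$, $(A_2)$ and
$(S_k)$ such that $v(0)>0$, but $v_h(0)=0$ for $h=2^{-j}$ and all $j\ge1$.
For the same data, the value function for the Lagrangian
$(\ell-\lambda)^+$ vanishes at $0$ for every $\lambda>0$.
\item[(b)] If $k>2N-2$ and $\gamma'>\gamma$, there are data satisfying
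$(A_1)$, $(A_2)$ and $(S_k)$, and a compact set $K$, with
$\limsup_{h\to0}h^{-\gamma'}\E_h(K)=\infty$.
\item[(c)] If $k>2N-2$, then Theorem \ref{T2} is false for every exponent
larger than $\beta$.
\item[(d)] If $k>2N-2$ and $\gamma'>k/2-N+1$, there are a target and
Lagrangians $\ell$, $\ell^h$ satisfying $(A_1)$ and $(A_2)$ with the
following properties. Their squares are bounded in $C^{m,\alpha}$ on each
ball uniformly in $h$, we have $\ell^h=\ell$ on $\G_h$, and the two value
functions differ by at least $h^{\gamma'}$ at $0$ for all small $h$.
\end{itemize}
\end{theorem}

\begin{remark}
The two terms in $\gamma$ have different causes. The first comes from zero
sets that nearly fill space and along which $V$ is flat. By Theorem
\ref{T3}(d), this loss is shared by every algorithm that sees only the grid
values of $\ell$. The second comes from zero sets that nearly fill the
floor of a quadratic valley of $V$, when the grid misses the floor. Our
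sharpness claims concern the exponents. We do not claim that the power of
the logarithm in Theorem \ref{T1} is optimal.
\end{remark}

\begin{remark}
Condition $(A_2)$ cannot be omitted from Theorem \ref{T1}, even for smooth
positive $\ell$. Let $N=2$ and $\T=\{0\}$. Let $\chi$ be smooth and
nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on
$[1,\infty)$. Put $q=10(1+x_2^2)$ and
\[
\psi(x)=\chi\big(q(x_1-\tfrac13)\big),\qquad
\ell(x)=\frac1{100(1+\|x\|^2)}+q\,\chi'\big(q(x_1-\tfrac13)\big).
\]
Then $\|D\psi\|\le2\ell$, so $v(e_1)\ge1/2$. If $h=2^{-j}$, all grid points
have $|x_1-\frac13|\ge h/3$. Consider a grid path that goes up the line
$x_1=1$, crosses over at a height where $qh>3$, and comes down the line
$x_1=0$. The second term of $\ell$ vanishes at its nodes, so
$v_h(e_1)<1/10$.
\end{remark}

\section{Main Lemmas}\label{lemmas}

In this section we assume $(A_1)$ and $(S_k)$ with $k\ge2N-2$, and we fix
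$R\ge3$. The letters $c,C$ denote positive constants that may depend on
$N,k,\ell,R$ and may change from line to line.

Call an open ball $B$ of radius $a\le1$ {\bf regular} if
\[
B\cap\T=\emptyset,\qquad 0<\sup_B\ell\le2\inf_B\ell,\qquad
a^2\|D^2V\|\le\inf_BV\ \text{ on }B .
\]
Let $r(x)$ be the largest radius of a regular ball centered at $x$, with
$r(x)=0$ if there is none. A ball contained in a regular ball is regular,
so $r$ is $1$-Lipschitz. It vanishes exactly on $\T\cup\{\ell=0\}$.

We will show that the scheme has small relative error where $r$ is much
larger than $h$. The remaining region can be large and complicated, but
approximate subsolutions take only a small set of values on it. We remove
those values by composing with a nondecreasing function. The first step is
Yomdin's method of polynomial approximation \cite{Y83}.

\begin{lemma}\label{yom}
For each $b>0$ there is a constant $C$ with the following property. If $B$
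is a closed ball of radius $\delta\le1$ centered in $\overline B_R$, then
$\{y\in B:\ell(y)\le b\delta^s\}$ is a union of at most $C$ sets, such that
any two points in the same set are joined by a path in $B$ of length at
most $C\delta$ on which $\ell\le C\delta^s$.
\end{lemma}

\begin{proof}
We use the following fact (cf.\ \cite{Y83} and \cite[Chapter 4]{YC}). If
$P$ is a polynomial of degree at most $m$, then $B\cap\{P\le0\}$ has at
most $C(N,m)$ connected components, and two points of one component can be
joined within it by a path of length at most $C(N,m)\delta$.

Let $P$ be the Taylor polynomial of $V$ of degree $m$ at the center of $B$,
so that $|V-P|\le C_0\delta^k$ on $B$. The set
$B\cap\{P\le(b^2+C_0)\delta^k\}$ contains the set in the lemma, and
$V\le(b^2+2C_0)\delta^k$ on it.
\end{proof}

The next lemma is the source of the exponent $\gamma$. Its proof uses a
variable scale of the kind introduced by Fefferman and Phong \cite{FP},
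and it counts zeros along lines in the spirit of \cite{Y84}. The endpoint
case uses density points, as in Bates's form of Sard's theorem \cite{Ba}.

\begin{lemma}\label{sard}
There is a bounded function $\omega:(0,1]\to[0,\infty)$, with
$\omega(t)\to0$ as $t\to0$, such that
\[
\big|u\big(\{x\in\overline B_R:r(x)\le t\}\big)\big|\le\omega(t)
\]
whenever $0<t\le1$, $u$ is locally Lipschitz on $\R^N$, $u=0$ on $\T$, and
$\|Du\|\le\ell_t$. If $k>2N-2$, one can take $\omega(t)=Ct^\gamma$.
\end{lemma}

\begin{proof}
The left side is always at most $C$, so we may assume that $t$ is small. We
will use $u$ only on $B_{R+1}$. After multiplying $\ell$ by a smooth cutoff
equal to $1$ on $B_{R+3}$, we may therefore assume that $V$ has compact
support.

\smallskip\noindent{\bf Step 1: Two scales.}
Write $\|D^jV(x)\|=\max_{\|e\|=1}|\partial_e^jV(x)|$, and set
\[
\rho(x)=\max\Big\{t,\ \max_{0\le j\le m}\|D^jV(x)\|^{1/(k-j)}\Big\},\qquad
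\delta(x)=\big(t\rho(x)^{s-1}\big)^{1/s}.
\]
Since $s\ge1$, we have $t\le\delta\le\rho\le C$ and $\delta\le Ct^{1/s}$.
Fix $x$ and write $\rho=\rho(x)$. Taylor's formula gives
\begin{align}
\rho(y)&\le C(\rho+\|y-x\|)&&\text{for all }y,\label{slow}\\
\|D^jV(y)-D^jV(x)\|&\le C\rho^{k-j}(\|y-x\|/\rho)^\alpha
&&\text{for }y\in B_\rho(x),\ j\le m.\label{hold}
\end{align}
In particular $V\le C\rho^k$ and $\|D^2V\|\le C\rho^{k-2}$ on
$B_{2\rho}(x)$. (For $k=2$ the last bound is just $(S_2)$.) Since $V\ge0$,
it follows that
\[
\tau\|DV(y)\|\le V(y)+C\rho^{k-2}\tau^2
\qquad(y\in B_\rho(x),\ 0\le\tau\le\rho).
\]
Taking $\tau=c\,\ell(y)\rho^{1-s}$ gives $\|D\ell(y)\|\le C\rho^{s-1}$
wherever $\ell(y)>0$. So $\ell$ is $C\rho^{s-1}$-Lipschitz on
$\overline B_\rho(x)$. Consequently,
\begin{equation}\label{two}
\ell_t(x)\le\ell(x)+C\delta(x)^s,\qquad
r(x)\ge\min\{c\,\ell(x)\rho(x)^{1-s},\ \dist(x,\T)\}.
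\end{equation}
Thus a point of $\overline B_R$ with $r\le t$ either is within distance $t$
of $\T$, in which case $|u|\le Ct$ there, or belongs to
\[
E=\{x\in\overline B_R:\ell(x)\le C_1\delta(x)^s\}
\]
for a fixed constant $C_1$. It remains to bound $|u(E)|$.

\smallskip\noindent{\bf Step 2: A covering.}
By the Vitali covering lemma there are finitely many $x_i\in E$ such that,
with $\delta_i=\delta(x_i)$ and $\rho_i=\rho(x_i)$, the balls
$B^i=B_{\delta_i}(x_i)$ are disjoint and the balls
$\hat B^i=\overline B_{5\delta_i}(x_i)$ cover $E$. These lie in $B_{R+1}$
for small $t$. By (\ref{slow}), $\delta\le C\delta_i$ on $\hat B^i$. So
Lemma \ref{yom} applies to $E\cap\hat B^i$, and by (\ref{two}) we have
$\ell_t\le C\delta_i^s$ along the paths that it provides. Hence
\begin{equation}\label{ball}
|u(E\cap\hat B^i)|\le C\delta_i^{s+1}.
\end{equation}

\smallskip\noindent{\bf Step 3: A packing inequality.} We claim that
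\begin{equation}\label{pack}
\sum_i\delta_i^{N-1}\rho_i\le C .
\end{equation}
Let $\theta\in(0,1)$ be a small constant, to be fixed below. The indices
with $\delta_i>\theta\rho_i$ contribute at most
$\theta^{-1}\sum\delta_i^N\le C$, since the $B^i$ are disjoint.

Choose a finite set $\Theta$ of unit vectors on which no nonzero
homogeneous polynomial of degree at most $2m$ vanishes identically. If
$P_1,P_2$ are homogeneous polynomials of degree at most $m$, compactness
applied to $P_1P_2$ gives an $e\in\Theta$ with
\begin{equation}\label{dir}
|P_a(e)|\ge c\max_{\|\xi\|=1}|P_a(\xi)|\qquad\text{for both }a=1,2 .
\end{equation}

Consider an index with $\delta_i\le\theta\rho_i$. Then $\rho_i>t$. If
$\theta$ is small, we also have $V(x_i)\le C_1^2\delta_i^k<\rho_i^k$. So
$\|D^jV(x_i)\|=\rho_i^{k-j}$ for some $1\le j\le m$, and
\[
S:=\max_{0\le a\le m}\delta_i^a\|D^aV(x_i)\|\ \ge\ \theta^{-\alpha}\delta_i^k .
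\]
Let $P(\xi)$ be the Taylor polynomial of degree $m$ of
$V(x_i+\delta_i\xi)$ at $\xi=0$. By (\ref{dir}) there is a direction
$e=e(i)\in\Theta$ such that $|\partial_e^jV(x_i)|\ge c\rho_i^{k-j}$, and
such that $\tau\mapsto P(\tau e)$ has a coefficient of modulus at least
$cS$. By (\ref{hold}), there is a constant $c_1$ with
\begin{equation}\label{nonzero}
\partial_e^jV\ne0\quad\text{on }B_{3c_1\rho_i}(x_i).
\end{equation}
By the equivalence of norms on polynomials in one variable, there are
$\tau_-\in[-\frac12,0)$ and $\tau_+\in(0,\frac12]$ with
$|P(\tau_\pm e)|\ge c_2S$. On the other hand,
$0\le P(0)\le C\theta^\alpha S$, and
\[
|V(x_i+\delta_i(\zeta+\tau e))-P(\tau e)|\le C(\theta^\alpha+\|\zeta\|)S
\qquad(|\tau|,\|\zeta\|\le\tfrac12).
\]
Fix $\theta\le c_1$ and $c_3\le1/2$ small enough. As $V\ge0$, for every
$\zeta\perp e$ with $\|\zeta\|\le c_3$ the function
$\tau\mapsto V(x_i+\delta_i(\zeta+\tau e))$ is then larger at $\tau_\pm$
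than at $0$. So every line parallel to $e$ that passes within
$c_3\delta_i$ of $x_i$ contains a zero of $\partial_eV$ in $B^i$.

Now fix $e\in\Theta$ and a line $\Lambda$ parallel to $e$. Consider the
indices as above for which $e(i)=e$ and
$\dist(x_i,\Lambda)\le c_3\delta_i$. For each of them choose a zero
$y_i\in\Lambda\cap B^i$ of $\partial_eV$. These points are distinct. Let
$J_i\subset\Lambda$ be the open interval with center $y_i$ and half-length
$c_1\rho_i$. By (\ref{nonzero}) and Rolle's theorem, the concentric double
of $J_i$ contains fewer than $m$ zeros of $\partial_eV$. If several $J_i$
share a point, the double of the longest contains all their centers. So
each point lies in fewer than $m$ of the $J_i$. As the $J_i$ lie in a fixed
bounded set, $\sum\rho_i\le C$ for these indices. Integrating over the
lines parallel to $e$ that meet $B_{R+1}$, and summing over $e\in\Theta$,
gives (\ref{pack}).

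\smallskip\noindent{\bf Step 4: The case $k>2N-2$.}
By (\ref{ball}) and (\ref{pack}),
\[
|u(E)|\le C\max_i\ \delta_i^{s+2-N}\rho_i^{-1}.
\]
For fixed $t$, the quantity $(t\rho^{s-1})^{(s+2-N)/s}\rho^{-1}$ is a
monotone function of $\rho\in[t,C]$. Its values at the endpoints are
$t^{s+1-N}$ and a constant times $t^{1-(N-2)/s}$. Hence
$|u(E)|\le Ct^\gamma$.

\smallskip\noindent{\bf Step 5: The case $k=2N-2$.}
Here $s+1=N$ and $\alpha=1$. For any $y\in B^i$, the oscillation of $u$ on
$\hat B^i$ is at most $10\delta_i\ell_{7\delta_i}(y)$. Choose $C_2$ so that
$7\delta_i\le C_2t^{1/s}$ and $\ell\le C_2t^{1/s}$ on $B^i$, for all $i$.
Put
\[
g_t(y)=\min\Big\{1,\ \sup_{0<a\le C_2t^{1/s}}a^{-s}\ell_a(y)\Big\}.
\]
Together with (\ref{ball}), the oscillation bound gives
\[
|u(E)|\le C\sum_i\int_{B^i}g_t\,dy
\le C\int_{B_{R+1}\cap\{\ell\le C_2t^{1/s}\}}g_t\,dy .
\]
A Lipschitz function has zero differential at almost every point of its
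zero set. Applying this successively to $V,DV,\dots,D^mV$, we find that
$\ell_a(y)=o(a^s)$ at almost every zero $y$ of $\ell$. So the last
integral, which does not depend on $u$, tends to zero by dominated
convergence.
\end{proof}

We next compare the scheme with the equation inside a regular ball. Part
(a) below uses exponential weights, as in Agmon's estimates \cite{Ag},
together with semiconcavity, as in the $L^1$ theory of Lin and Tadmor
\cite{LT}. Logarithmic losses of a similar kind are known for vanishing
viscosity \cite{CD,CiG}.

\begin{lemma}\label{local}
There are constants $L$ and $M>2+4\sqrt N$, depending only on $N$, such
that $\eta_n:=L(\log n)/n<1$ for all real $n\ge M$ and the following holds.
Let $x_0\in\G_h$, $n:=r(x_0)/h\ge M$, and $B=B_{r(x_0)}(x_0)$.
\begin{itemize}
\item[(a)] If $\psi$ is Lipschitz on $B$ and
$\|D\psi\|\le(1-\eta_n)\ell$, then $x_0$ does not maximize $\psi-v_h$ on
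$\G_h\cap B$.
\item[(b)] If $z\in\T$ and $W:\G_h\to\R$ satisfies
$\|\nabla W(x_0)\|\le(1-\eta_n)h\ell(x_0)$, then $x_0$ does not maximize
$W-d(z,\cdot)$ on $\G_h\cap B$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants in this proof depend only on $N$. By translating and
rescaling we may assume that $x_0=0$, $h=1$, $B=B_n$, and
\[
\tfrac12\le\ell\le1,\qquad\|D^2V\|\le n^{-2}\qquad\text{on }B_n .
\]
Write $U$ for the rescaled $v_h$, and
$\Delta_iU(x)=U(x+e_i)+U(x-e_i)-2U(x)$. For large $n$, we have
$\|\nabla U\|^2=V$ on $\Z^N\cap B_{7n/8}$. By (\ref{edge}), $U$ differs by
at most $1$ between neighbors in $B_n$.

\smallskip\noindent{\bf Step 1: Discrete semiconcavity.} We show that
\begin{equation}\label{semi}
\Delta_pU\le C/n\quad\text{on }\Z^N\cap B_{n/2},\qquad p=1,\dots,N .
\end{equation}
Put $e=e_p$, $Z=\Delta_pU$ and $a_i=\nabla_iU$. Let
$x\in\Z^N\cap B_{4n/5}$ satisfy $Z(x)\ge2/n$. Let $x^i$ be one of the
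points $x\pm e_i$ at which $U$ is smaller. We have
$a_i(x\pm e)\ge U(x\pm e)-U(x^i\pm e)$. Hence, if $a_i(x)>0$,
\[
a_i(x+e)+a_i(x-e)-2a_i(x)\ge Z(x)-Z(x^i).
\]
Taking the second difference of $\sum_ia_i^2=V$ therefore gives
\[
n^{-2}\ge2\sum_ia_i(x)\big(Z(x)-Z(x^i)\big)
+\sum_\pm\big(a_p(x\pm e)-a_p(x)\big)^2 .
\]
The last sum is at least $Z(x)^2/2$. To see this, put
$q_\pm=U(x\pm e)-U(x)$, so that $Z(x)=q_++q_-$ and
$a_p(x\pm e)\ge q_\pm$. If both $q_\pm\ge0$, then $a_p(x)=0$ and the sum is
at least $q_+^2+q_-^2$. If, say, $q_-<0$, then $a_p(x)=-q_-$ and
$a_p(x+e)-a_p(x)\ge Z(x)$.

Since $n^{-2}\le Z(x)^2/4$ and $a_i(x)\le1$, some neighbor $x^i$ has
$Z(x^i)\ge Z(x)+Z(x)^2/(8N)$. As $Z(x)\le2$, this gives
\[
0<\frac1{Z(x^i)}\le\frac1{Z(x)}-\frac1{8N+2}.
\]
Starting from $x\in B_{n/2}$, we can repeat this step at least $n/4$ times
within $B_{4n/5}$ if $n$ is large. Thus $1/Z(x)\ge n/(32N+8)$, which proves
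(\ref{semi}).

\smallskip\noindent{\bf Step 2: An inequality on each edge.}
For $\kappa\in(0,1)$, let $g(q)=2q-\kappa q|q|/2$. This function is odd,
and $0\le g'\le2$ on $[-1,1]$. For $0\le q\le1$ and $|\xi|\le2$, set
\[
F(\xi)=\frac{2(q+\xi)^2}{1+e^{\kappa\xi}}-q^2
-\frac{1-e^{-\kappa\xi}}{\kappa}\,g(q).
\]
Then $F(0)=F'(0)=0$, and $F''=2+O(\kappa)$ uniformly. We fix an absolute
constant $\kappa$ so small that $F\ge0$, and we set $L=8(N+2)/\kappa$.

Let $\psi$ be as in (a), and put $\psi_1(y)=\psi(y)-\eta_n\|y\|/4$. Then
$\|D\psi_1\|\le(1-\eta_n/2)\ell$, so
\begin{equation}\label{strict}
\|D\psi_1\|^2\le V-\eta_n/8 .
\end{equation}
For $x\in X:=\Z^N\cap B_{n/2}$, let $Q_x=x+[-\frac12,\frac12]^N$ and
\[
\bar\psi(x)=\int_{Q_x}\psi_1\,dy,\qquad
\phi(x)=\exp\big(\kappa(\bar\psi(x)-U(x))\big).
\]
For $x\in X$ and a neighbor $x'=x\pm e_i$, write $q=U(x)-U(x')$ and define
\begin{align*}
\mu(x,x')&=\int_{Q_x}\big(\tfrac12\pm(y_i-x_i)\big)
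(\partial_i\psi_1(y))^2\,dy,\\
T(x,x')&=\phi(x)\big[(q^+)^2-\mu(x,x')+g(q)/\kappa\big].
\end{align*}
We claim that
\begin{equation}\label{pair}
T(x,x')+T(x',x)\le0\qquad\text{if }x,x'\in X .
\end{equation}
By symmetry assume $q\ge0$. Write $\bar\psi(x)-\bar\psi(x')=q+\xi$, so that
$|\xi|\le2$ and $\phi(x')=e^{-\kappa\xi}\phi(x)$. Put $\mu=\mu(x,x')$ and
$\mu'=\mu(x',x)$. Up to sign, $\bar\psi(x)-\bar\psi(x')$ is the integral of
$\partial_i\psi_1$ over $Q_x\cup Q_{x'}$ against the two affine weights in
$\mu$ and $\mu'$. Each weight has integral $1/2$. Using the Cauchy-Schwarz
inequality twice,
\[
(q+\xi)^2\le\big(\sqrt{\mu/2}+\sqrt{\mu'/2}\big)^2
\le(\mu+e^{-\kappa\xi}\mu')\,\frac{1+e^{\kappa\xi}}2 .
\]
So the left side of (\ref{pair}) is at most $-\phi(x)F(\xi)\le0$.

\smallskip\noindent{\bf Step 3: Proof of (a).}
Fix $x\in X$. The two values of $q$ in direction $i$ add up to
$-\Delta_iU(x)$. By (\ref{semi}) and the properties of $g$, the two
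corresponding values of $g(q)$ add up to at least $-C/n$. Summing over all
neighbors, we also have $\sum_{x'}(q^+)^2\ge\|\nabla U(x)\|^2=V(x)$, while
(\ref{strict}) gives
\[
\sum_{x'}\mu(x,x')=\int_{Q_x}\|D\psi_1\|^2\,dy
\le V(x)+Cn^{-2}-\eta_n/8 .
\]
Hence $\sum_{x'}T(x,x')\ge\phi(x)(\eta_n/8-C/n)\ge\phi(x)/n$ for large $n$.
Now sum over $x\in X$. By (\ref{pair}), only edges leaving $X$ can
contribute positively, so
\begin{equation}\label{agmon}
\frac{\phi(0)}n\le C\sum_{x\in X,\ \|x\|\ge n/2-1}\phi(x).
\end{equation}
Suppose that $0$ maximizes $\psi-U$ on $\Z^N\cap B_n$. After adding a
constant to $\psi$, we may assume that the maximum is $0$. Then
$\phi(0)\ge c$, and each term on the right of (\ref{agmon}) is at most
$C\exp(-\kappa\eta_nn/8)=Cn^{-N-2}$. So $c/n\le Cn^{-2}$, which is false
for large $n$.

\smallskip\noindent{\bf Step 4: Proof of (b).}
Let $w=d(z,\cdot)$ and $\|x\|,\|\xi\|\le n/8$. Take any path from $x$ to
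$z\notin B_n$. Parametrize its initial part as $y(\tau)$,
$0\le\tau\le n/2$, with $\|\dot y\|=\ell(y)$. Replacing this part by
$y(\tau)\pm(1-2\tau/n)\xi$, which stays in $B_n$, gives paths from
$x\pm\xi$ to $z$. The inequality
$\ell(y)\|\dot y\|\le\frac12(V(y)+\|\dot y\|^2)$ holds for all three
curves, with equality for the original one. Taking nearly optimal paths,
we obtain
\[
w(x+\xi)+w(x-\xi)-2w(x)\le
\frac n2\Big(\frac4{n^2}+\frac1{2n^2}\Big)\|\xi\|^2\le\frac3n\|\xi\|^2 .
\]
Thus $w-\frac3{2n}\|\cdot\|^2$ is concave on $B_{n/8}$. Since
$\|Dw\|=\ell$ almost everywhere there, a limit of gradients yields a vector
$\zeta$ with $\|\zeta\|=\ell(0)$ and
$w(\xi)\le w(0)+\zeta\cdot\xi+\frac3{2n}\|\xi\|^2$ on $B_{n/8}$. If $0$
maximizes $W-w$, then $\nabla_iW(0)\ge\nabla_iw(0)\ge|\zeta_i|-2/n$ for all
$i$. Hence $\|\nabla W(0)\|\ge(1-4\sqrt N/n)\ell(0)$, which contradicts the
hypothesis for large $n$.
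\end{proof}

\begin{lemma}\label{flat}
Let $\sqrt Nh\le1$. Let $u\ge0$ be locally Lipschitz, with $u=0$ on $\T$
and $\|Du\|\le\sqrt N\ell_{\sqrt Nh}$. Then there is a nondecreasing
Lipschitz function $\Phi:[0,\infty)\to[0,\infty)$ such that:
\begin{itemize}
\item[(i)] $\tau-\eps(h)\le\Phi(\tau)\le\tau$ for all $\tau$, where
\[
\eps(h)=C\sum_{j\ge1}j2^{-j}\,\omega(\min\{1,2^jMh\});
\]
\item[(ii)] $\Phi\circ u$ is constant on each connected subset of
$\{x\in\overline B_R:r(x)\le2Mh\}$;
\item[(iii)] if $x_0\in B_{R-1}$ and $n=r(x_0)/h\ge M$, then $\Phi$ is
$(1-\eta_n)$-Lipschitz on the interval $u(B_{r(x_0)}(x_0))$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L'\ge2$ so that $\eta_n\le L'j2^{-j}$ whenever $j\ge2$ and
$2^{j-2}M\le n<2^{j-1}M$. Let
$Y_j=u(\{x\in\overline B_R:r(x)\le2^jMh\})$, which is compact, and set
\[
\Phi(\tau)=\int_0^\tau\Big(1-L'\sum_{j\ge1}j2^{-j}\mathbf 1_{Y_j}(a)\Big)^+da .
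\]
Property (i) follows from Lemma \ref{sard} applied to $u/\sqrt N$, since
$r\le1$. The image under $u$ of a set as in (ii) is an interval contained
in $Y_1$, where the integrand vanishes. For (iii), choose $j\ge2$ with
$2^{j-2}M\le n<2^{j-1}M$. Then $r\le2nh\le2^jMh$ on $B_{r(x_0)}(x_0)$, so
$u$ maps this ball into $Y_j$, where the integrand is at most $1-\eta_n$.
\end{proof}

\section{Proofs of Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{T1}}

By (\ref{interp}), the functions $v$ and $v_h$ are bounded and Lipschitz on
bounded sets, uniformly in $h$. After enlarging $K$, it is therefore enough
to estimate $|v_h-v|$ at a point $x_*\in K\cap\G_h$, for small $h$. Let $b$
bound $v$ and all $v_h$ on $K$. By (\ref{proper}), we can choose $R\ge3$
with
\begin{equation}\label{R}
\{y:d(x,y)\le2b+1\}\subset B_{R-2}\qquad\text{for all }x\in K .
\end{equation}
We will prove that
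\begin{equation}\label{goal}
v(x_*)-\eps(h)-Ch\ \le\ v_h(x_*)\ \le\ v(x_*)+\eps(h).
\end{equation}
This gives the theorem. Indeed, $\eps(h)\to0$ by dominated convergence. If
$\omega(t)=Ct^\gamma$, summing the series gives $\eps(h)\le Ch^\gamma$ for
$\gamma<1$, and $\eps(h)\le Ch\log^2(1/h)$ for $\gamma=1$.

\smallskip\noindent{\bf The lower bound.}
Let $u=(v(x_*)-d(x_*,\cdot))^+$. This function vanishes on $\T$ and outside
$B_{R-2}$, and $\|Du\|\le\ell$. In particular $u\le C_0h$ on $\T_h$ for a
constant $C_0$. Let $\Phi$ be given by Lemma \ref{flat}. It suffices to
show that $\Phi(u)-v_h\le C_0h$ on $\G_h$.

Suppose not. Since $v_h\ge0$, the maximizers of $\Phi(u)-v_h$ on $\G_h$
form a nonempty finite set $X\subset B_{R-2}\setminus\T_h$. By Lemma
\ref{flat}(iii) and Lemma \ref{local}(a), we have $r<Mh$ on $X$. Let
$x\in X$, and let $x'$ be a neighbor. Then $r\le2Mh$ on the segment
$[x,x']$, so $\Phi(u(x'))=\Phi(u(x))$ by Lemma \ref{flat}(ii). Therefore
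$v_h(x')\ge v_h(x)$, with equality only if $x'\in X$.

Now add a small positive constant to $v_h$ on $X$. The resulting function
$U$ has $\nabla U=0$ on $X$ and $\nabla_iU\le\nabla_iv_h$ elsewhere. It is
a discrete subsolution that exceeds $v_h$ on $X$, which is impossible.

\smallskip\noindent{\bf The upper bound.}
By (\ref{proper}), there is a $z\in\T$ with $d(x_*,z)=v(x_*)$. Put
$w=d(z,\cdot)$, so that $\{w\le b+1\}\subset B_{R-2}$. Apply Lemma
\ref{flat} to $u=\min\{v_h,b\}$, and set $W=\Phi(u)$. It suffices to show
that $W\le w$ on $\G_h$.

Suppose not. As $W\le b$, the function $W-w$ attains a positive maximum on
$\G_h$ at some $x_0$, and $w(x_0)<b$. There are two cases.

\noindent{\bf Case 1:} $n=r(x_0)/h\ge M$. Then $x_0\notin\T_h$, and Lemma
\ref{flat}(iii) gives
\[
\|\nabla W(x_0)\|\le(1-\eta_n)\|\nabla v_h(x_0)\|=(1-\eta_n)h\ell(x_0).
\]
This contradicts Lemma \ref{local}(b).

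\noindent{\bf Case 2:} $r(x_0)<Mh$. Choose $\nu\in(0,1]$ such that
$\ell\ge\nu$ on the compact set $\overline B_R\cap\{r\ge2Mh\}$. Take a path
from $x_0$ to $z$ of cost less than $w(x_0)+\nu h$. It stays in
$\{w\le b+1\}$. If $r<2Mh$ along the whole path, Lemma \ref{flat}(ii) gives
$W(x_0)=W(z)=0$, whereas $W(x_0)>w(x_0)\ge0$. So the path has a first point
$y$ with $r(y)=2Mh$, and $W(y)=W(x_0)$.

We have $\|y-x_0\|>Mh$, and $\ell(y)/2\le\ell\le2\ell(y)$ on $B_{2Mh}(y)$.
The part of the path before $y$ thus costs at least $Mh\ell(y)/2$, so
\[
w(y)<w(x_0)+h\ell(y)(1-M/2).
\]
Since $v_h$ is multilinear on a cell containing $y$, some vertex $y'$ of
that cell has $v_h(y')\ge v_h(y)$. Hence $W(y')\ge W(x_0)$. But
$w(y')\le w(y)+2\sqrt Nh\ell(y)<w(x_0)$, because $M>2+4\sqrt N$. This
contradicts the choice of $x_0$, and (\ref{goal}) follows. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $\lambda>0$, and choose $R$ as in (\ref{R}). Let $u\ge0$ be locally
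Lipschitz with $\|Du\|\le\ell+\lambda$. For $j\ge1$, put
$Y_j=u(\overline B_R\cap\{\ell\le2^j\lambda\})$. If $2^j\lambda\le1$, cover
$\overline B_R$ by $C\delta^{-N}$ balls of radius
$\delta=(2^j\lambda)^{1/s}$. Lemma \ref{yom} gives
\[
|Y_j|\le C\delta^{s+1-N}=C(2^j\lambda)^\beta .
\]
The bound $|Y_j|\le C(2^j\lambda)^\beta$ is trivial if $2^j\lambda>1$.
Since $\beta<1$, the function
\[
\Phi(\tau)=\int_0^\tau\Big(1-\sum_{j\ge1}2^{2-j}\mathbf 1_{Y_j}(a)\Big)^+da
\]
satisfies $\Phi(\tau)\ge\tau-C\lambda^\beta$. Given $x\in B_R$, let $j\ge1$
be the least integer with $\ell(x)<2^j\lambda$. Near $x$, the values of $u$
lie in $Y_j$. If $j\le2$, then $\Phi(u)$ is constant near $x$. If $j\ge3$,
then $2^{2-j}\ell(x)\ge2\lambda$, so
$(1-2^{2-j})(\ell(x)+\lambda)\le\ell(x)-\lambda$. Thus
\begin{equation}\label{down}
\|D\Phi(u)\|\le(\ell-\lambda)^+\le\min\{\ell,\tilde\ell\}
\qquad\text{on }B_R .
\end{equation}

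Let $x_*\in K$. First take $u=(v(x_*)-d(x_*,\cdot))^+$. Then
(\ref{down}) holds on all of $\R^N$ and $\Phi(u)=0$ on $\T$. Hence
$\tilde v(x_*)\ge\Phi(v(x_*))\ge v(x_*)-C\lambda^\beta$. Next take
$u=\tilde v$. Nearly optimal paths for $v(x_*)$ stay in $B_R$, so
(\ref{down}) gives
$v(x_*)\ge\Phi(\tilde v(x_*))\ge\tilde v(x_*)-C\lambda^\beta$. \qed

\subsection{Proof of Theorem \ref{T3}}

The examples follow Whitney's idea \cite{W}. We use two classical facts.
\begin{itemize}
\item For $1<p<N$, there is a map $\varphi:[0,1]\to\R^N$ with
\[
c|\tau-\tau'|^{1/p}\le\|\varphi(\tau)-\varphi(\tau')\|
\le C|\tau-\tau'|^{1/p}
\]
(Assouad \cite[\S4]{As}). We may assume that $\varphi(0)=0$ and
$\Gamma:=\varphi([0,1])\subset B_{1/20}$. Put $z=\varphi(1)$.
\item For a nonempty compact set $F$, let $\varrho_F=\dist(\cdot,F)$. There
is a function $\tilde\varrho_F$, smooth off $F$, with
$c\varrho_F\le\tilde\varrho_F\le C\varrho_F$ and
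$\|D^j\tilde\varrho_F\|\le C_j\varrho_F^{1-j}$ (cf.\
\cite[Chapter VI]{St}). Hence $\ell=\tilde\varrho_F^{\,s}$ satisfies
$(S_k)$ and $(A_2)$.
\end{itemize}

We first estimate the cost of a path $\sigma$ from $0$ to $z$. Fix a small
$\eps>0$. Put $y_0=0$ and $a_i=(\varrho_\Gamma(y_i)+\eps)/4$, and let
$y_{i+1}$ be the first point of $\sigma$ after $y_i$ at distance $a_i$ from
$y_i$. Call the intervening piece $\sigma_i$. The process stops at some
$y_n$ with $\|y_n-z\|<a_n$, which forces $a_n<\eps/3$. Let
$\varphi(\tau_i)$ be a point of $\Gamma$ nearest to $y_i$. Then $\tau_0=0$,
$|\tau_{i+1}-\tau_i|\le Ca_i^p$, and $1-\tau_n\le C\eps^p$. So, for $\eps$
below a constant independent of $\sigma$,
\begin{equation}\label{sum}
\sum_{i<n}a_i^p\ge c .
\end{equation}
On $\sigma_i$ we have $\varrho_\Gamma+\eps\ge3a_i$. As $a_i\ge\eps/4$, this
gives
\begin{equation}\label{low1}
\int_\sigma(\varrho_\Gamma+\eps)^s\ge c\,\eps^{s+1-p}
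\qquad\text{if }s+1>p .
\end{equation}
On the other hand, the polygons $\pi_n$ with vertices $\varphi(i/n)$ satisfy
\begin{equation}\label{free}
\int_{\pi_n}\varrho_\Gamma^s\le Cn^{1-(s+1)/p}\to0
\qquad\text{if }s+1>p .
\end{equation}

Suppose next that $B_{3a_i/2}(y_i)$ contains at most $n_0$ points of a
compact set $F$, where $n_0\ge1$. The radii $a\in[0,a_i]$ for which
$\partial B_a(y_i)$ comes within $a_i/(4n_0)$ of $F$ have measure at most
$a_i/2$. Since $\sigma_i$ meets all these spheres,
\begin{equation}\label{sparse}
\int_{\sigma_i}\varrho_F^s\ge c(n_0)\,a_i^{s+1}.
\end{equation}
We apply this to $F_h=\{x\in\G_h:\varrho_\Gamma(x)\le\sqrt Nh\}$, with
$\eps=h$. If $B_{3a_i/2}(y_i)$ meets $F_h$, then $a_i\le Ch$, so $n_0$ can
be taken to depend only on $N$. Hence, for small $h$,
\begin{equation}\label{low2}
\int_\sigma\varrho_{F_h}^s\ge c\,h^{s+1-p}\qquad\text{if }s+1>p .
\end{equation}
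Finally, $F_h$ contains the vertices of all cells that meet the connected
set $\Gamma$. So (\ref{edge}) shows that
\begin{equation}\label{zero}
v_h(0)=0\qquad\text{if }z\in\T\text{ and }\ell=0\text{ on }F_h .
\end{equation}

\smallskip\noindent{\bf Proof of (a).}
Take $p=s+1\in(1,N)$, $\T=\{z\}$, and $\ell=\tilde\varrho_F^{\,s}$, where
$F$ is the compact set $\Gamma\cup\bigcup_{j\ge1}F_{2^{-j}}$. By
(\ref{zero}), $v_h(0)=0$ for $h=2^{-j}$. Also, $(\ell-\lambda)^+$ vanishes
on a neighborhood of $\Gamma$, which contains a path from $0$ to $z$.

To see that $v(0)>0$, cut a path $\sigma$ from $0$ to $z$ as above. If
$\varrho_\Gamma(y_i)\ge\eps$, then $\varrho_\Gamma\ge a_i/2$ on
$B_{3a_i/2}(y_i)$. The points of $F$ in this ball then lie in one dyadic
grid of spacing at least $a_i/(2\sqrt N)$. So (\ref{sparse}) holds with
$n_0$ depending only on $N$. The other indices contribute at most
$\eps^{p-1}\operatorname{length}(\sigma)$ to (\ref{sum}). Letting
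$\eps\to0$ gives $\int_\sigma\ell\ge c$, with $c$ independent of $\sigma$.

\smallskip\noindent{\bf Proof of (b).}
Now $s+1>N$. Suppose first that $\gamma'>s+1-N$, and choose $p\in(1,N)$
with $s+1-p<\gamma'$. Put $h_j=2^{-j^2}$ and $T_j(x)=2^{-j}(e_1+x)$. Choose
$j_0\ge2$ so that $F_{2^jh_j}\subset B_{1/10}$ for $j\ge j_0$, and let
\[
F=\{0\}\cup\bigcup_{j\ge j_0}T_j(F_{2^jh_j}),\qquad
\T=\{0\}\cup\{T_j(z):j\ge j_0\},\qquad\ell=\tilde\varrho_F^{\,s}.
\]
Since $T_j$ maps $\G_{2^jh_j}$ onto $\G_{h_j}$, the argument for
(\ref{zero}) gives $v_{h_j}(T_j(0))=0$. On $T_j(B_{1/5})$, the function
$\varrho_F$ is the distance to $T_j(F_{2^jh_j})$. A path from $T_j(0)$ to
$\T$ either stays in this ball and ends at $T_j(z)$, or crosses the shell
$T_j(B_{1/5}\setminus B_{3/20})$ at a cost of at least $c2^{-j(s+1)}$. By
(\ref{low2}) and scaling, $v(T_j(0))\ge c2^{-jp}h_j^{s+1-p}$ for large $j$.
Hence $h_j^{-\gamma'}\E_{h_j}(\overline B_1)\to\infty$.

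Suppose instead that $\gamma'>1-(N-2)/s$. If $N=2$, then $\gamma'>1$, and
the data $\ell\equiv1$, $\T=\{0\}$ give an error $h$ at the point $he_1$.
If $N\ge3$, choose $p\in(1,N-1)$ with $1-(p-1)/s<\gamma'$, and take
$\Gamma\subset\R^{N-1}\times\{0\}$. Put $\T=\{z\}$ and
$\ell^2=\tilde\varrho_\Gamma^{\,k}+x_N^2$. Then translate $\Gamma$, $\T$
and $\ell$ by $x_*=e_N/3$. By (\ref{free}), $v(x_*)=0$.

Let $h=2^{-j}$ and $\eps=h^{1/s}\ge h$. All grid points have
$|x_N-\frac13|\ge h/3$, so $\ell\ge c(\varrho_\Gamma+\eps)^s$ on $\G_h$.
Let $U(x)$ be the infimum of $N^{-1/2}\sum_{i<n}h\ell(x^i)$ over chains of
neighbors $x=x^0,\dots,x^n\in\T_h$. Then $U$ is a discrete subsolution. If
$x$ is a vertex of a cell containing $x_*$, each such chain becomes a path
between the endpoints of $\Gamma$ after adding two segments of length at
most $\sqrt Nh$. So (\ref{low1}) gives $U(x)\ge c\,\eps^{s+1-p}-Ch\eps^s$.
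Hence $v_h(x_*)\ge ch^{1-(p-1)/s}$ for large $j$, and (b) follows.

\smallskip\noindent{\bf Proof of (c) and (d).}
Take $p\in(1,N)$, $\T=\{z\}$ and $\ell=\tilde\varrho_\Gamma^{\,s}$. Then
$v(0)=0$ by (\ref{free}). For $\tilde\ell=(\ell^2+\lambda^2)^{1/2}$ we have
$|\tilde\ell-\ell|\le\lambda$, and (\ref{low1}) with $\eps=\lambda^{1/s}$
gives $\tilde v(0)\ge c\lambda^{1-(p-1)/s}$ for small $\lambda$. This
exponent tends to $\beta$ as $p\to N$, which proves (c).

For (d), define $\ell^h\ge0$ by
\[
(\ell^h)^2=\ell^2+h^k\sum_{i=1}^N\sin^2(\pi x_i/h).
\]
The added term vanishes on $\G_h$ and is bounded in $C^{m,\alpha}$
uniformly in $h$. We claim that $\ell^h\ge c\varrho_{F_h}^s$. If
$\varrho_\Gamma(x)\ge h/2$, this holds because
$\varrho_{F_h}(x)\le C\varrho_\Gamma(x)$. Otherwise a grid point $x'$
nearest to $x$ lies in $F_h$, and
$\ell^h(x)^2\ge4h^{k-2}\|x-x'\|^2\ge c\|x-x'\|^k$. By (\ref{low2}), the
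value function for $\ell^h$ is at least $ch^{s+1-p}$ at $0$. Choosing $p$
with $s+1-p<\gamma'$ proves (d). \qed

\section{Two Applications}\label{apps}

\subsection{Degenerate Eikonal Equations}

In geometric optics, $\ell$ is the refraction index. If
$\ell(x)\ge c/\|x\|$ for large $\|x\|$, which is the borderline rate of
decay in \cite[\S6.2]{M}, then crossing each large dyadic shell costs at
least a fixed amount, so $(A_2)$ holds. Letting $k\to\infty$ in Theorems
\ref{T1} and \ref{T2} gives the following.

\begin{corollary}
Assume $(A_1)$, $\ell^2\in C^\infty(\R^N)$, and
$\liminf_{\|x\|\to\infty}\|x\|\ell(x)>0$. Then $\E_h(K)=O(h^a)$ for every
compact $K$ and every $a<1$, and the conclusion of Theorem \ref{T2} holds
with every exponent in $(0,1)$. If $N=2$, then
$\E_h(K)=O(h\log^2(1/h))$.
\end{corollary}

Here $\ell$ need not be differentiable at its zeros, and its zero set can
be any compact set. For finite smoothness in $\R^3$, the threshold is
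$k=4$. The sharp exponent is $k/2-2$ for $4<k\le3+\sqrt5$, and $1-2/k$ for
$k\ge3+\sqrt5$.

\subsection{Shape-From-Shading Equations}

Let $\Omega\subset\R^2$ be bounded and open, with no assumption on its
boundary, and let $\T=\R^2\setminus\Omega$. The height $u$ of a Lambertian
surface under vertical light, with image intensity $I:\R^2\to(0,1]$ and
zero boundary height, satisfies
\[
I(x)\big(1+\|Du(x)\|^2\big)^{1/2}=1\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega .
\]
This is (\ref{hjb}) with $V=I^{-2}-1$, and $v$ is the highest Lipschitz
surface that is compatible with the image and the boundary condition. The
treatment in \cite[\S6.3]{M} requires $I<1$. We allow any set of points
with $I=1$.

\begin{corollary}
Let $I\in\Ck$ take values in $(0,1]$, with $k\ge2$. Then $v_h\to v$
uniformly on $\overline\Omega$. The error is $O(h^{k/2-1})$ if $2<k<4$, and
$O(h\log^2(1/h))$ if $k\ge4$. If $k>2$, and $\tilde I:\R^2\to(0,1]$ is
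continuous with $\max_{\overline\Omega}|\tilde I-I|$ sufficiently small,
then
\[
\max_{\overline\Omega}|\tilde v-v|\le
C\Big(\max_{\overline\Omega}|\tilde I-I|\Big)^{\frac12-\frac1k}.
\]
\end{corollary}

\begin{proof}
We have $V\in\Ck$, and $(A_2)$ can be arranged as in \S\ref{defs}. On
$\overline\Omega$,
$|\tilde\ell-\ell|\le|\tilde V-V|^{1/2}\le C|\tilde I-I|^{1/2}$. By the
Tietze theorem, we can redefine $\tilde\ell$ outside $\overline\Omega$ so
that $\sup|\tilde\ell-\ell|$ is attained on $\overline\Omega$. Now apply
Theorems \ref{T1} and \ref{T2}.
\end{proof}

\begin{remark}
The planar examples of Theorem \ref{T3} become images through
$I=(1+\ell^2)^{-1/2}$. Their lower bounds persist when the exterior of a
large disc is added to the target, since reaching it costs a fixed positive
amount. The perturbation in part (c) changes $I$ by at most $\lambda^2$. So
the threshold $k=2$ and all the exponents in the corollary are optimal.
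By part (d), for $2<k\le4$ no algorithm that uses only the values of $I$ on
$\G_h$ can recover $v$ with an exponent better than $k/2-1$, uniformly over
images with given $C^{m,\alpha}$ bounds and a given positive lower bound.
\end{remark}

\section{Vanishing Viscosity}\label{visc}

Lemma \ref{sard} does not depend on the scheme. We close by using it to
show that vanishing viscosity also selects the value function, for instance
$w_1$ in Example \ref{ex}.

\begin{theorem}
Assume $(A_1)$ and $(S_k)$ with $k\ge2N-2$, and let
$\Omega=\R^N\setminus\T$ be bounded with $C^2$ boundary. If
$u_\eps\in C^2(\Omega)\cap C(\overline\Omega)$ solves
\[
-\eps\Delta u_\eps+\|Du_\eps\|=\ell\ \text{ in }\Omega,\qquad
u_\eps=0\ \text{ on }\partial\Omega ,
\]
then $u_\eps\to v$ uniformly on $\overline\Omega$ as $\eps\downarrow0$.
\end{theorem}

\begin{proof}
The weak maximum principle gives comparison between classical subsolutions
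and supersolutions of this equation. We compare with $0$, with an affine
function of slope $\max_{\overline\Omega}\ell$, and then with a large
multiple of $\dist(\cdot,\T)$ near $\partial\Omega$. This gives
$0\le u_\eps\le C\dist(\cdot,\T)$ for small $\eps$. The upper relaxed limit
$\bar u$ of $u_\eps$ is a viscosity subsolution of (\ref{hjb}), so it is
locally Lipschitz with $\|D\bar u\|\le\ell$ in $\Omega$ (cf.\ \cite{BCD}).
It tends to zero at $\partial\Omega$. Hence $\bar u\le v$, and
$\limsup_{\eps\to0}\max(u_\eps-v)\le0$.

For the other inequality, take $\overline\Omega\subset B_R$ and $0<t<1$.
Put
\[
Y=v(\{x\in\overline B_R:r(x)\le t\}),\qquad
\psi(x)=(1-t)\,\big|[0,v(x)]\setminus Y\big| .
\]
By Lemma \ref{sard}, $\psi\ge(1-t)v-\omega(t)$. Also
$\|D\psi\|\le(1-t)\ell$, and $\psi$ is locally constant on $\{r<t\}$. On
the compact set $\{r\ge t/2\}$, the function $\ell$ has a positive lower
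bound. A sufficiently fine mollification $\psi_1$ of $\psi$ therefore
satisfies $\|D\psi_1\|\le(1-t/2)\ell$ on that set. It is also locally
constant on $\{r<t/2\}$, vanishes on $\T$, and satisfies
$\psi_1\ge\psi-t$. So $-\eps\Delta\psi_1+\|D\psi_1\|\le\ell$ in $\Omega$
for all small $\eps$, and comparison gives
$u_\eps\ge(1-t)v-\omega(t)-t$. Letting $\eps\to0$ and then $t\to0$
completes the proof.
\end{proof}

\end{document}
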